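# The Critical Bias in Semiconductor Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steady states of the drift diffusion model are unique when the applied voltage is small. We study how small it must be if uniqueness is to hold for every doping profile, for constant mobilities and Ohmic contacts. Let $\Lambda$ be the largest built-in potential in thermal units and $\lambda$ the scaled Debye length. On Lipschitz domains, with or without Shockley–Read–Hall and Auger recombination, we prove uniqueness and invertibility of the linearization up to a bias of order $(\Lambda+\log(1/\lambda))^{-1/2}$. On a square or a cube, for large $\Lambda$ and $e^{-3\Lambda/4}\le\lambda\le\Lambda^{-18}$, we construct profiles with two steady states at a bias of the same order. For the square without recombination the constants agree as well: the critical bias is asymptotic to $\sqrt{4\pi/\Lambda}$. Below it, to leading order, Gummel's iteration converges globally.

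**Key words.** Semiconductor design, drift diffusion, uniqueness, multiple steady states, Gummel iteration, Gaussian isoperimetric function.

**AMS(MOS) subject classification.** 35J57, 35A02, 35Q81, 49K20.

## 1 Introduction

In optimal semiconductor design the doping profile is the control and the stationary drift diffusion (DD) system is the constraint [BP03, HP05]. An optimization algorithm visits many profiles, so one wants the state system to be well posed for all of them at the chosen working point. Hinze and Pinnau [HP05] base their second order theory on the hypothesis, A.6 in their paper, that the linearized state operator is invertible at every minimizer. They remark that this holds near thermal equilibrium. We ask how near.

Uniqueness for small bias is classical [Moc72, Gaj86, Mar86, NW91], and so is the convergence of Gummel's iteration [Gum64, Ker86]. The continuity equations have an ellipticity ratio as large as $e^\Lambda$, where $\Lambda$ is the built-in potential in units of the thermal voltage $U_T$. Standard elliptic estimates therefore lead to admissible voltages that are exponentially small in $\Lambda$. In one dimension more is known, both on uniqueness [Ala95, PJ97] and, by numerical and asymptotic methods, on multiple solutions [Moc82, Ste89]. Circuit theory suggests a threshold that does not depend on $\Lambda$ at all, since an inverter needs a supply of a few $U_T$ to have gain [SM72]. We know of no result in two or three dimensions that identifies even the order of the threshold.

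We show that the true order lies between these two predictions. For a square device without recombination, and a wide range of Debye lengths, the largest voltage that guarantees uniqueness for all profiles is asymptotically

$$2\sqrt\pi\;U_T\,\sqrt{U_T/V_{bi}},\qquad V_{bi}=\Lambda U_T\to\infty .$$

The order $\Lambda^{-1/2}$ persists on the cube and with recombination.

The uniqueness proof rests on an inequality for harmonic functions of an arbitrary conductivity, in which the contrast enters only through the square root of its logarithm. Its model is the theorem of Mertens and Zamir [MZ77] on the maximal variation of a bounded martingale. The Gaussian isoperimetric function appears there, as it does in Bobkov's inequality [Bob97]. Logarithmic bounds for electrical flows on graphs were obtained in [SRS18]. The matching examples are flip-flops whose two amplifiers take a majority vote among many weak field effect transistors. Amplification by networks of weak switches goes back to Moore and Shannon [MS56].

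We first fix the model. Section 2 states the results, Section 3 proves the inequality, and Section 4 derives uniqueness. The examples are built in Section 5.

### 1.1 The Drift Diffusion Model

We use the scaled model of [HP05]:

$$\begin{aligned}
\operatorname{div}J_n&=R(n,p), & J_n&=\nabla n+n\nabla V,\\
\operatorname{div}J_p&=-R(n,p), & J_p&=-(\nabla p-p\nabla V),\\
-\lambda^2\Delta V&=n-p-C.
\end{aligned}\tag{1.1}$$

On the contacts $\Gamma_D$ we prescribe

$$n-p=C,\qquad np=\delta^4,\qquad V=U-\log(n/\delta^2).$$

On the rest of the boundary the normal components of $J_n$, $J_p$ and $\nabla V$ vanish. Densities are measured in units of the largest admissible doping $C_m$, and $\delta^2=n_i/C_m$ is the scaled intrinsic density. We set

$$\Lambda=\log\delta^{-4}=2\log(C_m/n_i).$$

**A.1** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain. The set $\Gamma_D$ consists of finitely many contacts of positive surface measure and positive mutual distance. The voltage $U$ is constant on each contact, with $\min U=0$ and $\max U=b\in(0,1]$. We call $b$ the *bias*.

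**A.2** $0<\lambda,\delta\le1$, and $C\in H^1(\Omega)$ satisfies $|C|\le1$.

**A.3** $R=R_1(n,p)(np-\delta^4)$, where $R_1\in C^2((0,\infty)^2)$ and $|n\,\partial_nR_1|+|p\,\partial_pR_1|\le R_1$.

**A.4** $R_1\le r_0\delta^{-2}$ on $(0,6]^2$, for a fixed number $r_0$.

**Remark 1.1.** A.3 allows $R=0$, the Shockley–Read–Hall term, the Auger term and their sum. These also satisfy A.4 when their scaled coefficients are fixed. We need A.4 only for the examples.

### 1.2 Properties of the State System

A *steady state* is a weak solution with $n,p,V\in H^1\cap L^\infty$ and $n,p$ bounded away from zero. At least one exists, see [NW91] and [HP05, Proposition 1.4].

Let $H^1_D$ be the space of $H^1$ functions vanishing on $\Gamma_D$, and let $\mathcal V=H^1_D\times H^1_D$. A *weight* is a triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ of bounded nonnegative functions with $\sigma_1,\sigma_2$ bounded away from zero. For pairs $f,g$ of $H^1$ functions put

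$$\mathcal E(f,g)=\int_\Omega\sigma_1\nabla f_1\cdot\nabla g_1+\sigma_2\nabla f_2\cdot\nabla g_2+\sigma_3(f_2-f_1)(g_2-g_1)\,dx,$$

and $\|g\|_\sigma^2=\mathcal E(g,g)$. A pair $h$ is *harmonic* if $\mathcal E(h,g)=0$ for all $g\in\mathcal V$. Harmonic pairs minimize $\|\cdot\|_\sigma$ for given contact values. By truncation they obey the maximum principle.

It is convenient to treat recombination as conduction along a segment. Let $X$ be the disjoint union of two copies of $\Omega$ and of $\Omega\times(0,1)$. Give these three parts the measures $\sigma_1dx$, $\sigma_2dx$ and $\sigma_3\,dx\,d\tau$, and call the resulting measure $\mu$. On the three parts, a pair $g$ defines the following functions:

- $g$ equals $g_1$, $g_2$ and $(1-\tau)g_1+\tau g_2$;
- $Dg$ equals $\nabla g_1$, $\nabla g_2$ and $g_2-g_1$;
- $g^\#$ equals $|g_1|$, $|g_2|$ and $\max(|g_1|,|g_2|)$.

Then $\mathcal E(f,g)=\int_XDf\cdot Dg\,d\mu$. Since $Df$ does not depend on $\tau$, we also have the chain rule

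$$\mathcal E\big(f,F(h,g)\big)=\int_XDf\cdot\big(F_h(h,g)Dh+F_g(h,g)Dg\big)\,d\mu, \tag{1.2}$$

where $F(h,g)$ on the left is the pair with components $F(h_i,g_i)$.

Define the quasi-Fermi levels $\phi=(\phi_1,\phi_2)$ by $n=\delta^2e^{\phi_1-V}$ and $p=\delta^2e^{V-\phi_2}$. Both equal $U$ on $\Gamma_D$. The continuity equations say that $\phi$ is harmonic for

$$\sigma=\Big(n,\;p,\;\delta^4R_1(n,p)\,\frac{e^{\phi_1-\phi_2}-1}{\phi_1-\phi_2}\Big). \tag{1.3}$$

Hence $0\le\phi_i\le b$. Let $2\delta^2\sinh V_0=1$. The maximum principle for

$$-\lambda^2\Delta V=\delta^2e^{\phi_1-V}-\delta^2e^{V-\phi_2}-C \tag{1.4}$$

shows that $V$ lies in

$$\mathcal K=\{V\in L^\infty(\Omega):-V_0\le V\le V_0+b\}.$$

Since $\delta^2e^{V_0}\le2$, the functions $n$, $p$ and $\delta^2e^{\pm V}$ take values in $[\delta^4/6,6]$.

The linearization at a steady state maps increments $(a,w)\in\mathcal V\times H^1_D$ of $(\phi,V)$ to

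$$\Big(\mathcal E(a,\cdot)+\int_X\theta\,D\phi\cdot D(\cdot)\,d\mu,\quad-\lambda^2\Delta w+n(w-a_1)+p(w-a_2)\Big). \tag{1.5}$$

Here $\theta$ is the increment of $\log\sigma$, taken to be zero on the third part of $X$ if $R=0$. The logarithmic derivative of $(e^s-1)/s$ lies in $(0,1)$, so A.3 gives

$$|\theta|\le|w|+3a^\#. \tag{1.6}$$

We call the state *regular* if (1.5) is an isomorphism of $\mathcal V\times H^1_D$ onto its dual. This is the $H^1$ form of [HP05, A.6].

If $R=0$, the pair $u=(e^{\phi_1},e^{b-\phi_2})$ is harmonic for

$$\sigma=(\delta^2e^{-V},\delta^2e^V,0), \tag{1.7}$$

and $1\le u_i\le e^b$. *Gummel's map* $\mathcal G:\mathcal K\to\mathcal K$ computes $u$, and thus $\phi$, from a given $V$, and then solves (1.4) for the new potential. Its fixed points correspond to the steady states.

## 2 The Critical Bias

Fix $\Omega$, the contacts, $\lambda$, $\delta$ and $R$. The *critical bias* $b_*$ is the supremum of all $b'\le1$ such that the steady state is unique for every $C$ as in A.2 and every voltage with bias at most $b'$.

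**Theorem 2.1.** *Assume A.1–A.3. Let $q\in[2,\infty)$ if $d\le2$, and $q=6$ if $d=3$. Put $\kappa=1$ if $R=0$ and $\kappa=4$ otherwise. There is a constant $c_0$, depending only on $\Omega$, the contacts and $q$, with the following property. If*

$$\kappa\,b\left(\sqrt{\frac{\Lambda+\frac8q\log\frac1\lambda}{4\pi}}+c_0\right)\le1, \tag{2.1}$$

*then there is exactly one steady state, and it is regular. If moreover $R=0$, then $\mathcal G$ is a contraction of $\mathcal K$ in the maximum norm.*

**Theorem 2.2.** *Let $\Omega=(-1,1)^d$, $d=2$ or $3$, with $U=b$ on $\{x_2=1\}$, $U=0$ on $\{x_2=-1\}$, and the other sides insulating. Assume A.3 and A.4. Put $\gamma=1$ if $R=0$ and $\gamma=\frac12$ otherwise. For every $\varepsilon_0>0$ there is $\Lambda_0=\Lambda_0(\varepsilon_0,r_0)$ such that, whenever*

$$\Lambda\ge\Lambda_0,\qquad\delta^3\le\lambda\le\Lambda^{-18}, \tag{2.2}$$

*there is a smooth profile $C$ with $|C|\le1$ that has at least two steady states for every bias*

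$$b\in[b_0,1],\qquad b_0=(1+\varepsilon_0)\sqrt{\frac{4\pi}{\gamma\Lambda}}.$$

*At some bias $b\le b_0$ this profile has a steady state whose linearization has a nontrivial kernel.*

**Corollary 2.3.** *In the setting of Theorem 2.2, let $\delta\to0$ with $\delta^3\le\lambda\le\Lambda^{-18}$. Then $b_*\sqrt\Lambda$ stays between two positive absolute constants. If $R=0$, and either $d=2$, or $d=3$ and $\log\lambda/\log\delta\to0$, then*

$$b_*\sqrt\Lambda\longrightarrow2\sqrt\pi .$$

**Proof:** We have $\frac8q\log\frac1\lambda\le\frac6q\Lambda$, and $q$ is arbitrarily large if $d=2$. Now combine the two theorems. ∎

**Remark 2.4.** For a fixed material and device size, $\lambda/\delta$ does not depend on $C_m$, so (2.2) holds for large $C_m$. Thus a square device without recombination admits two steady states at a small bias $b$ once $\log(C_m/n_i)$ exceeds $(2\pi+o(1))/b^2$, and not before.

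**Remark 2.5.** In the design problem of [HP05], take the profile of Theorem 2.2 as the reference profile and the currents of its singular state as targets. This state has zero cost. It is therefore a global minimizer at which [HP05, A.6] fails, at a bias of at most $b_0$.

**Remark 2.6.** The matching of the two bounds is asymptotic. The exponent 18 is not optimized, and the examples are not meant as practical devices. With recombination we determine the order of $b_*$ but not its constant. We make no claim about dynamic stability.

## 3 Sensitivity of the Continuity Equations

In this section $\sigma$ is any weight and $h$ is a harmonic pair with $0\le h\le1$. All constants are independent of $\sigma$.

**Lemma 3.1.** *For every $g\in\mathcal V$ we have $\int_X(g^\#)^2|Dh|^2\,d\mu\le4\|g\|_\sigma^2$.*

**Proof:** By truncation and Fatou's lemma we may assume that $g$ is bounded. Testing with $(h-\frac12)g^2$ gives

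$$\int g^2|Dh|^2d\mu\le\int|g|\,|Dh|\,|Dg|\,d\mu,$$

hence $\int g^2|Dh|^2d\mu\le\|g\|_\sigma^2$. On the third part of $X$ use

$$\int_0^1g^2d\tau=\tfrac13(g_1^2+g_1g_2+g_2^2)\ge\tfrac14(g^\#)^2.\qquad∎$$

Let $B_k=\{\psi\in\mathcal V:|\psi_1|,|\psi_2|\le k\}$. For $G\in\mathcal V$ define

$$M(G)=\sup_{\psi\in B_1}\mathcal E(G,\psi).$$

This is the total mass of the sources that generate $G$. The next inequality is the main tool of the paper.

**Theorem 3.2.** *Let $L\ge0$ and $S=\sqrt{L/(4\pi)}+2$. Then for all $G\in\mathcal V$*

$$\int_X|Dh|\,|DG|\,d\mu\le S\,M(G)+e^{-L/2}\|h\|_\sigma\|G\|_\sigma .$$

**Proof:** We may assume that $M=M(G)\in(0,\infty)$ and $\|h\|_\sigma>0$. Replacing $h$ by $\epsilon+(1-2\epsilon)h$ and letting $\epsilon\to0$ at the end, we may also assume that $h$ stays away from $0$ and $1$.

Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. On $(0,1)$,

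$$0<\mathcal I\le(2\pi)^{-1/2},\qquad\mathcal I''=-1/\mathcal I .$$

Put $s=\sqrt{2L}+1$ and $\beta_0=M/\|h\|_\sigma^2$. Define an even convex $C^{1,1}$ function $\beta$ as follows. Start from $\beta(0)=\beta_0$, $\beta'(0)=0$, solve $\beta''=1/\beta$ up to the point $t_1$ where $\beta'=s$, and continue linearly. On $[0,t_1]$ we have $\beta=\beta_0e^{(\beta')^2/2}$.

The pair $\mathcal I(h)\beta'(G)$ belongs to $B_{s/\sqrt{2\pi}}$. The pair $\mathcal I'(h)(\beta(G)-\beta_0)$ belongs to $\mathcal V$ by Lemma 3.1. Therefore

$$\mathcal E\big(G,\mathcal I(h)\beta'(G)\big)-\mathcal E\big(h,\mathcal I'(h)(\beta(G)-\beta_0)\big)\le\frac{sM}{\sqrt{2\pi}}.$$

When we expand by (1.2), the mixed terms cancel. What remains is

$$\int_X\mathcal I(h)\beta''(G)|DG|^2+\frac{\beta(G)-\beta_0}{\mathcal I(h)}|Dh|^2\,d\mu\le\frac{sM}{\sqrt{2\pi}}. \tag{3.1}$$

On $X_1=\{|G|<t_1\}$ the integrand is at least

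$$2\sqrt{1-\beta_0/\beta}\,|Dh||DG|\ge2(1-\beta_0/\beta)|Dh||DG|.$$

Consequently

$$\int_{X_1}|Dh||DG|\,d\mu\le\frac{sM}{\sqrt{8\pi}}+\|h\|_\sigma\Big(\int_{X_1}\frac{\beta_0^2}{\beta(G)^2}|DG|^2d\mu\Big)^{1/2}.$$

The last integral equals $\mathcal E(G,F(G))$, where $F(0)=0$ and $F'=(\beta_0/\beta)^2\,1_{(-t_1,t_1)}$. Substituting $r=\beta'$ gives

$$|F|\le\beta_0\int_0^se^{-r^2/2}dr\le\beta_0\sqrt{\pi/2}.$$

By the choice of $\beta_0$,

$$\int_{X_1}|Dh||DG|\,d\mu\le\Big(\frac s{\sqrt{8\pi}}+(\pi/2)^{1/4}\Big)M\le SM .$$

Outside $X_1$ we have $\beta(G)-\beta_0\ge\beta_0(e^{s^2/2}-1)\ge\frac s2\beta_0e^L$. So (3.1) yields

$$\int_{X\setminus X_1}|Dh|^2d\mu\le e^{-L}\|h\|_\sigma^2 ,$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

We write $\operatorname{dist}_\sigma$ for the distance in the Hilbert space $(\mathcal V,\mathcal E)$.

**Proposition 3.3.** *Let $\alpha\ge0$ and $g\in\mathcal V$, and let $\theta$ be a measurable function on $X$, independent of $\tau$, with $|\theta|\le\alpha+g^\#$. Suppose that $a\in\mathcal V$ is given in one of the following ways.*

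*i) $\mathcal E(a,\psi)=-\int_X\theta\,Dh\cdot D\psi\,d\mu$ for all $\psi\in\mathcal V$.*

*ii) $|\theta|\le1$ and $a=\tilde h-h$, where $\tilde h$ is harmonic for $e^\theta\sigma$ and has the contact values of $h$.*

*Then*

$$\operatorname{dist}_\sigma(a,B_{S\alpha})\le3\big(\alpha e^{-L/2}\|h\|_\sigma+2\|g\|_\sigma\big).$$

*In case i) the factor 3 can be omitted.*

**Proof:** i) If $\alpha=0$, take $\psi=a$ and use Lemma 3.1. Otherwise let $a'$ be the projection of $a$ onto the closed convex set $B_{S\alpha}$, and let $G=a-a'$. The variational inequality for the projection says that $\mathcal E(G,a')=S\alpha M(G)$. In particular $M(G)$ is finite. Theorem 3.2 and Lemma 3.1 give

$$\|G\|_\sigma^2+S\alpha M(G)=\mathcal E(a,G)\le S\alpha M(G)+\big(\alpha e^{-L/2}\|h\|_\sigma+2\|g\|_\sigma\big)\|G\|_\sigma ,$$

which is the claim.

ii) For $t\in[0,1]$ let $h_t$ be harmonic for $e^{t\theta}\sigma$, with the contact values of $h$. Then $0\le h_t\le1$, the curve $t\mapsto h_t$ is $C^1$ in $H^1$, and $\dot h_t$ satisfies i) for the weight $e^{t\theta}\sigma$ and the pair $h_t$.

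The norms for $e^{t\theta}\sigma$ and $\sigma$ differ by a factor of at most $\sqrt e$. By minimality, the norm of $h_t$ for its own weight is at most $\sqrt e\,\|h\|_\sigma$. So the asserted bound holds for each $\dot h_t$. Since the distance to a convex set is a convex function, it also holds for $a=\int_0^1\dot h_t\,dt$. ∎

## 4 Uniqueness and Gummel's Method

Here $c,c_1,c_2$ depend only on $\Omega$, the contacts and $q$. We consider weights with $\delta^4/6\le\sigma_1,\sigma_2\le6$. For such a weight define a norm on $\mathcal V$ by

$$\|a\|_*=\inf\big\{\|a'\|_\infty+A\|a''\|_\sigma:\ a=a'+a'',\ a',a''\in\mathcal V\big\},\qquad A=c_1\lambda^{-4/q}\delta^{-2}.$$

**Lemma 4.1.** *The constant $c_1$ can be chosen so that the following holds. Let $a\in\mathcal V$, $|f_i|\le|a_i|$ and $0\le k_i\le6$. If $w\in H^1_D$ is the weak solution of*

$$-\lambda^2\Delta w+k_1(w-f_1)+k_2(w-f_2)=0,$$

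*then $\|w\|_\infty\le\|a\|_*$.*

**Proof:** Let $a=a'+a''$, $t>0$ and $F=\sum_i(|a_i''|-t)_+$. For $r\ge\|a'\|_\infty+t$, testing with $(w-r)_+$ gives

$$\lambda^2\|\nabla(w-r)_+\|_2^2\le6\int F\,(w-r)_+\,dx .$$

As $d\le3$, Stampacchia's truncation method [Sta65] yields

$$w\le\|a'\|_\infty+t+c\lambda^{-2}\|F\|_2\le\|a'\|_\infty+t+c\lambda^{-2}t^{1-q/2}\|a''\|_q^{q/2}.$$

Choose $t=\lambda^{-4/q}\|a''\|_q$, or let $t\to0$ if $a''=0$. Then use $\|a''\|_q\le c\|\nabla a''\|_2\le c\delta^{-2}\|a''\|_\sigma$. The same argument applies to $-w$. ∎

**Proof of Theorem 2.1:** We apply Section 3 to $h=\phi/b$ with the weight (1.3), and for $R=0$ to $h=(u-1)/(e^b-1)$ with the weight (1.7).

In both cases $h$ is constant on each contact, and in the first case its two components agree there. Comparison with a Lipschitz extension of the contact values, to which $\sigma_3$ contributes nothing, gives $\|h\|_\sigma\le c_2$. Choose $L=\max\{0,2\log(3c_2A)\}$. Then

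$$L\le\Lambda+\tfrac8q\log\tfrac1\lambda+c,$$

so for a suitable $c_0$ condition (2.1) implies $\kappa b(S+5)\le1$. In particular $b\le1/7$. The conclusion of Proposition 3.3 now gives

$$\|a\|_*\le(S+1)\alpha+6A\|g\|_\sigma . \tag{4.1}$$

*Uniqueness for $R=0$.* Let $V,\tilde V\in\mathcal K$ with $\alpha=\|\tilde V-V\|_\infty\le1$. By (4.1) with $g=0$,

$$\|\tilde u-u\|_*\le(e^b-1)(S+1)\alpha .$$

By the mean value theorem, $\mathcal G\tilde V-\mathcal GV$ solves the equation of Lemma 4.1 with $f_i=\tilde\phi_i-\phi_i$. Moreover $|f_i|\le|\tilde u_i-u_i|$. Hence

$$\|\mathcal G\tilde V-\mathcal GV\|_\infty\le(e^b-1)(S+1)\|\tilde V-V\|_\infty .$$

As $\mathcal K$ is convex, this extends to all $V,\tilde V\in\mathcal K$. Since $e^b-1\le b/(1-b)\le1/(S+4)$, the map $\mathcal G$ is a contraction.

*Uniqueness for $R\ne0$.* Given two steady states, let $a=\tilde\phi-\phi$, $w=\tilde V-V$ and $\theta=\log(\tilde\sigma/\sigma)$, with the weights (1.3). Lemma 4.1 gives $\|w\|_\infty\le\|a\|_*\le b$. The bound (1.6) also holds for these finite differences. Thus $|\theta|\le4b\le1$, and for every splitting $a=a'+a''$,

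$$|\theta|\le\|a\|_*+3\|a'\|_\infty+(3a'')^\#.$$

Apply (4.1) to $\tilde h-h=a/b$. Since $18\le3(S+4)$, we obtain

$$\|a\|_*\le b(S+4)\Big(\|a\|_*+3\big(\|a'\|_\infty+A\|a''\|_\sigma\big)\Big).$$

Taking the infimum gives $\|a\|_*\le4b(S+4)\|a\|_*$. Therefore $a=0$, and then $w=0$.

*Regularity.* By (1.6) and Lemma 3.1, the operator (1.5) is bounded. For $w=0$ its first component is coercive in $a$, with constant $1-6b>0$. If we drop the compact terms $na_1$ and $pa_2$ from the second component, the operator is triangular and invertible. So (1.5) is Fredholm of index zero.

Let $(a,w)$ be in its kernel. If $R\neq0$, the preceding argument applies with case i) of Proposition 3.3 and gives $(a,w)=0$.

If $R=0$, the pair $\hat u=(u_1a_1,-u_2a_2)$ lies in $\mathcal V$ by Lemma 3.1. For the weight (1.7), the pair $\hat u/(e^b-1)$ satisfies i) with $|\theta|\le|w|$. Lemma 4.1 and (4.1) give

$$\|w\|_\infty\le\|\hat u\|_*\le(e^b-1)(S+1)\|w\|_\infty<\infty .$$

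So again $(a,w)=0$. ∎

**Remark 4.2.** The decay of $b_*$ is a multidimensional effect. On an interval with $R=0$, the explicit formula for $h_i$ shows that $y=\log(h_i/(1-h_i))$ changes by at most $2\|\tilde V-V\|_\infty$. Further,

$$\log u_i=\log(1+e^{b+y})-\log(1+e^y)$$

has derivative at most $\tanh(b/4)$ in $y$. By the maximum principle for (1.4), $\mathcal G$ has Lipschitz constant at most $2\tanh(b/4)$, whatever $C$, $\lambda$ and $\delta$ are. Compare the contraction principle in [PJ97].

## 5 A Design with Two Steady States

We prove Theorem 2.2. It suffices to treat $d=2$, since solutions extend to the cube as functions independent of $x_3$.

The device contains two floating gates. Each is connected to the contacts through a network whose conductances grow geometrically. The random walk of such a network drifts towards the contacts, and the difference of the gate potentials biases each of its steps slightly. Over about $\Lambda$ steps, this produces a gain of order $b\sqrt\Lambda$.

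### 5.1 The Doping Profile

Fix $\varepsilon\in(0,1/16]$, to be chosen in Section 5.3. Constants $c$ depend only on $\varepsilon$ and $r_0$, and $\Lambda$ is large. Let $N$ be the largest odd integer not exceeding $(\gamma-4\varepsilon)\Lambda/\varepsilon$, and put

$$z=e^{-\varepsilon\Lambda},\qquad s_k=z^{-2}e^{\varepsilon k-\gamma\Lambda},\qquad\ell=\lambda N^{16},$$

$$\eta=N^{-9},\qquad\varrho=N^{-15},\qquad H=(N^2+2)\eta .$$

By (2.2) we have $\ell N\to0$ and

$$z^2/2\le s_N\le z^2,\qquad\delta^4/z\le zs_0,\qquad\delta^4/(z\ell)\le z^3. \tag{5.1}$$

A quantity is *negligible* if it is $O(N^cz^{1/c})$, and hence smaller than any power of $1/N$. We work in the variable $y=x/\ell$ and measure distances in the maximum norm. Set

$$a_k=6k+4,\qquad I_k^-=a_k+[2,3],\qquad I_k^+=a_k+[4,5].$$

The device consists of the following pieces.

**Boards.** The right board is a brick wall pattern. It is the union of the wires

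$$[a_0,a_N+1]\times\eta\,[i+\tfrac14,i+\tfrac34],\qquad-N^2\le i<N^2,$$

and the rungs $(k,j)$, given by

$$[a_k,a_k+1]\times\eta\,[j-\tfrac34,j+\tfrac34],\qquad0\le k\le N,\quad|j|\le N^2,\quad j\equiv k\ (\mathrm{mod}\ 2).$$

A wire segment between columns $k$ and $k+1$ joins a rung $(k,j)$ to $(k+1,j+1)$ or to $(k+1,j-1)$. In the first case we call its part over $I_k^-$ a *resistor of type $-$*. In the second case its part over $I_k^+$ is a *resistor of type $+$*. These resistors form *layer $k$*. The left board is the image of the right one under $y\mapsto-y$, with the same labels and types.

**Gates.** These are the two combs

$$K_\pm=\{|y_1|\le a_N-1,\ 1\le\pm y_2\le2\}\ \cup\bigcup_{0\le k<N}\{|y_1|\in I_k^\pm,\ H\le\pm y_2\le1\}.$$

Every resistor of type $\pm$ thus faces a tooth of $K_\pm$.

**Links.** The set $([1,5]\times\eta[-\frac34,\frac34])\cup([1,2]\times[0,1])$ joins the right rung $(0,0)$ to $K_+$. Its image under $y\mapsto-y$ joins the left rung $(0,0)$ to $K_-$.

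**Leads.** These are the sets $\{\pm y_2\ge3\}\cup\{a_N\le|y_1|\le a_N+1,\ \pm y_2\ge\eta/4\}$.

Remove the resistors from the union of all pieces, and call the remaining components *conductors*. Two of them, the *terminals*, contain the leads and the rungs of column $N$. The others are the *nodes* $(k,j)$, $k<N$, of the two boards. The nodes $(0,0)$ contain the gates. Apart from the junctions of each resistor with its two conductors, different conductors and resistors are at least $\eta/2$ apart.

Define a function on the plane by

$$\bar n=\begin{cases}N^{-17}&\text{on the gates},\\ z&\text{on the rest of the conductors},\\ s_k&\text{on the resistors of layer }k,\\ \delta^4/z&\text{elsewhere}.\end{cases}$$

Let $\log n_0$ be the convolution of $\log\bar n$ with a standard mollifier supported in $[-\varrho,\varrho]^2$. As in [BP03], we prescribe a potential and recover the doping from Poisson's equation:

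$$p_0=\delta^4/n_0\le z,\qquad C=n_0-p_0-\lambda^2\Delta_x\log n_0 .$$

The last term is bounded by $cN^{-32}\Lambda\varrho^{-2}\le c/N$, so $|C|\le1$. The function $n_0$ is constant near the contacts and independent of $y_1$ near the insulating sides.

Write $V=\log(\delta^2/n_0)+w$. Then $n=n_0e^{\phi_1-w}$ and $p=p_0e^{w-\phi_2}$. Poisson's equation becomes

$$-N^{-32}\Delta_yw+n_0(1-e^{\phi_1-w})+p_0(e^{w-\phi_2}-1)=0, \tag{5.2}$$

with $w=U$ on the contacts and $\partial_{y_1}w=0$ on the other sides.

We define a fixed point map on

$$\mathcal S=\{(w,u,v)\in L^2(\Omega)^3:\ 0\le w\le b,\ 1\le u,v\le e^b\}.$$

Here $u$ and $v$ are scalar and stand for $e^{\phi_1}$ and $e^{\phi_2}$. Given $(w,u,v)$, put $n=n_0e^{-w}u$ and $p=p_0e^w/v$. Let $(u',v')$ be the pair with contact values $e^U$ that is harmonic, in the variable $x$, for

$$\big(n_0e^{-w},\ p_0e^wv^{-2},\ \delta^4R_1(n,p)/v\big).$$

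Let $w'$ solve (5.2) with $\phi_1=\log u'$ and $\phi_2=\log v'$, and set $\mathcal T(w,u,v)=(w',u',v')$.

By the maximum principle, $\mathcal T$ maps $\mathcal S$ into itself. Its range is bounded in $H^1$, and it is continuous by dominated convergence and unique solvability of the two problems. Its fixed points are steady states.

For $\iota=\pm1$, let $\mathcal S_\iota$ be the set of elements of $\mathcal S$ for which there are $t_+,t_-\in[0,b]$ such that

$$\iota\,(t_+-t_-)\ge\frac\varepsilon{\sqrt N},\qquad\frac1{|Q|}\int_Q(w-t_\pm)^2dy\le N^{-6}\ \text{ for all resistors $Q$ of type }\pm. \tag{5.3}$$

For $b\in[b_0,1]$, the two sets are nonempty, closed, convex and disjoint. We show that $\mathcal T$ preserves each of them.

### 5.2 Reduction to a Network

Fix $(w,u,v)\in\mathcal S_\iota$, with $t_\pm$ as in (5.3). From now on put $\sigma=n_0e^{-w}$ and $h=(u'-1)/(e^b-1)\in[0,1]$. Then

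$$-\operatorname{div}_y(\sigma\nabla_yh)=f,\qquad\|f\|_{L^1(dy)}\le cz^2s_0 . \tag{5.4}$$

Indeed $f=0$ if $R=0$. Otherwise A.4 gives $\|f\|_{L^1(dy)}\le4r_0\delta^2$, and $\delta^2=z^2s_0$.

The *core* of a conductor is the set of its points at distance at least $\varrho$ from its complement.

**Lemma 5.1.** *There are numbers $h_\nu\in[0,1]$, one for each conductor $\nu$, equal to $1$ on the upper and $0$ on the lower terminal, with the following properties.*

*i) On the core of each node $\nu$, the $L^2$ norm of $h-h_\nu$ is negligible.*

*ii) Give each resistor of layer $k$ and type $\pm$ the conductance $s_ke^{-t_\pm}$, and let $P$ be the transition matrix of the random walk on this network. Then at every node $\nu$ with $|j|<N^2$,*

$$h_\nu-\sum_{\nu'}P(\nu,\nu')\,h_{\nu'}=O(N^{-2}).$$

**Proof:** *Cutoff functions.* Let $\Sigma$ be a set of conductors and $r\in\{\varrho,\eta/8\}$. Define $\chi_{\Sigma,r}$ to be $1$ on the $r$-neighbourhood of the conductors in $\Sigma$ and $0$ on that of the other conductors. Interpolate affinely in $y_1$ across the remaining middle part of the $r$-neighbourhood of each resistor.

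By the separation of the pieces, this function has an extension with values in $[0,1]$ and Lipschitz constant $c/\eta$. We may require it to vanish at distance greater than $r+\eta/16$ from $\Sigma$ and the adjacent resistors. Its gradient is supported in two kinds of sets:

- middle parts of resistors with exactly one end in $\Sigma$, where $|\nabla\chi_{\Sigma,r}|\le2$ and, in layer $k$, $n_0\le s_k$;
- the insulating region, where $n_0=\delta^4/z$.

*Local energy.* We claim that for every resistor $Q$ of layer $k$,

$$\int\sigma|\nabla h|^2dy\le cN^2\eta s_k, \tag{5.5}$$

where the integral extends over the $\eta/8$-neighbourhood of $Q$ and of the two conductors that $Q$ joins.

For $k\le N-2$, let $\Sigma$ consist of all nodes in the columns up to $k+1$, and let $\chi=\chi_{\Sigma,\eta/8}$. A layer has $O(N^2)$ resistors, so (5.1) gives $\int\sigma|\nabla\chi|^2\le cN^2\eta s_k$. Testing (5.4) with $\chi^2h$ proves (5.5).

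For $k=N-1$, let $\Sigma$ consist of the upper terminal, and test with $h-\chi_{\Sigma,\eta/8}$. The insulating region has area $O(1/\ell)$, so (5.1) yields the bound (5.5) even on the whole domain.

*Conductors.* On the core of a conductor we have $\sigma\ge z/e$. Hence (5.5) shows that $\int|\nabla h|^2\le cz$ there. The core of a node is a connected union of polynomially many rectangles, whose sides and overlaps have size between $\eta/4$ and $cN$. Its Poincaré and trace constants are therefore bounded by a power of $N$. Let $h_\nu$ be the mean of $h$ over the core. Then $h-h_\nu$ is negligible in $L^2$ of the core and of each cross section of a wire in the core. This proves i).

On the rectangle $\{y_2>4\}$, Sobolev's inequality in the variable $x$ gives

$$\|1-h\|_{L^q(dy)}\le c_q\,\ell^{-2/q}z^{1/2}\qquad\text{for every }q<\infty .$$

As $\ell\ge\delta^3$, this is negligible for a large fixed $q$. Apply the Poincaré and trace inequalities on the part $|y|\le a_N+5$ of the core of the upper terminal. They show that $h-1$ is negligible on the cross sections of its wires. The lower terminal is treated in the same way.

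*Fluxes.* Let $\nu$ be a node in column $k$, and test (5.4) with $\chi=\chi_{\{\nu\},\varrho}$. By (5.1), (5.4) and (5.5), the source term and the insulating region contribute a negligible multiple of $s_k$.

Consider a resistor $Q=[m,m+1]\times J$ of layer $k'\in\{k-1,k\}$ that joins $\nu$ to $\nu'$. Let $t$ be the number $t_\pm$ belonging to its type. Let $J^\circ$ be $J$ shortened by $\varrho$ at both ends. On

$$Q^\circ=[m+\varrho,m+1-\varrho]\times J^\circ$$

we have $n_0=s_{k'}$. The rest of the middle part has area at most $4\varrho$. By (5.5) it contributes at most

$$c\,(s_k\varrho)^{1/2}(N^2\eta s_k)^{1/2}=c\,\eta s_kN^{-2}.$$

By (5.3) and (5.5), replacing $e^{-w}$ by $e^{-t}$ on $Q^\circ$ costs at most

$$c\,(s_k\eta N^{-6})^{1/2}(N^2\eta s_k)^{1/2}=c\,\eta s_kN^{-2}.$$

It remains to integrate $\partial_1h$ over $Q^\circ$, which gives the difference of the integrals of $h$ over its two ends.

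Let $\bar h(y_1)$ be the mean of $h(y_1,\cdot)$ over $J^\circ$. On $[m-\varrho,m+\varrho]\times J^\circ$ we have $\sigma\ge s_{k'}/e$, so (5.5) gives

$$|\bar h(m+\varrho)-\bar h(m-\varrho)|\le cN\sqrt\varrho .$$

The cross section at $m-\varrho$ lies in the core of a conductor. The same holds at the other end of $Q$. Altogether $Q$ contributes

$$\tfrac12\eta s_{k'}\big(e^{-t}(h_\nu-h_{\nu'})+O(N^{-2})\big).$$

Summing over the at most four resistors at $\nu$ proves ii). ∎

### 5.3 The Gain of the Network

Let $h_\pm$ be the value $h_\nu$ at the node containing $K_\pm$, and put

$$t'_\pm=\log\big(1+(e^b-1)h_\pm\big)\in[0,b].$$

**Lemma 5.2.** *If $\varepsilon$ is small enough in terms of $\varepsilon_0$, then $\iota(t'_+-t'_-)\ge\varepsilon/\sqrt N$ for all large $\Lambda$ and all $b\in[b_0,1]$.*

**Proof:** Start the walk $(k_i,j_i)$ at $(0,0)$, extend its transition rule to all $j\in\mathbb Z$, and let $T$ be the first time at which $k_i=N$. The conductances have product form, which gives the following description.

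- The column $k_i$ is a nearest neighbour walk, reflected at $0$, with drift $\omega=\tanh(\varepsilon/2)$.
- We have $j_i-j_{i-1}=\xi_i(k_i-k_{i-1})$. The signs $\xi_i$ are independent of each other and of the columns, and have mean $\bar\xi=\tanh((t_+-t_-)/2)$.

In particular $\mathbb E\,T\le N/\omega$ and $\mathbb P(T\ge N^2)\le c/N$.

Sum Lemma 5.1 ii) along the walk up to time $\min(T,N^2)$. On the right board $j_T>0$ means arrival at the upper terminal. On the left board it means arrival at the lower one. As $j_T$ is odd,

$$h_+-h_-=2\,\mathbb P(j_T>0)-1+O(1/N).$$

Given the columns, $j_T$ is a sum of $T\ge N$ independent signs, with total mean $\bar\xi N$ and variance $(1-\bar\xi^2)T$. Since $|\bar\xi|\le\tanh\frac12$, the Berry–Esseen theorem gives

$$\mathbb P(j_T>0)=\mathbb E\,\Phi\Big(\frac{\bar\xi N}{\sqrt{(1-\bar\xi^2)T}}\Big)+O(N^{-1/2}).$$

By the law of large numbers for the unreflected walk, $T\le(1+o(1))N/\omega$ with probability tending to one. By (5.3), $\iota\bar\xi\ge\tanh(\varepsilon/(2\sqrt N))$. Hence

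$$\iota(h_+-h_-)\ge2\Phi(\varepsilon\sqrt\omega/2)-1-o(1)>0 .$$

Furthermore $\iota(t'_+-t'_-)\ge(1-e^{-b_0})\,\iota(h_+-h_-)$. Therefore, as $\Lambda\to\infty$ and uniformly in the data,

$$\frac{\sqrt N}\varepsilon\,\iota(t'_+-t'_-)\ge(1+\varepsilon_0)\sqrt{\frac{4\pi(\gamma-4\varepsilon)}{\gamma\varepsilon}}\;\frac{2\Phi(\varepsilon\sqrt\omega/2)-1}{\varepsilon}-o(1).$$

As $\varepsilon\to0$, the last fraction is asymptotic to $\sqrt{\varepsilon/(4\pi)}$. So the main term tends to $1+\varepsilon_0>1$. ∎

### 5.4 The Potential in the Resistors

**Lemma 5.3.** *The mean of $(w'-t'_\pm)^2$ over each resistor of type $\pm$ is at most $cN^{-7}$.*

**Proof:** We treat type $+$; type $-$ is symmetric. Let $t=t'_+$ and $\phi_1=\log u'$. Let $I$ be the $y_1$-range of the resistor. Take a cutoff $\zeta$ with $|\nabla\zeta|\le c$ that equals $1$ on $I\times[-H,\frac12]$ and vanishes at distance $\frac14$ from this set.

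On the support of $\zeta$ we have $n_0\le z$, except within distance $\varrho$ of the tooth over $I$. On the core of this tooth, $n_0=N^{-17}$, and $\phi_1-t$ is negligible in $L^2$ by Lemma 5.1 i). The rest of its $\varrho$-neighbourhood has area $O(\varrho)$. Thus

$$\int\zeta^2n_0(\phi_1-t)^2dy\le cN^{-17}\varrho=cN^{-32}.$$

Since $w',\phi_1,t\in[0,1]$, we have

$$(1-e^{\phi_1-w'})(w'-t)\ge c^{-1}(w'-t)^2-c(\phi_1-t)^2 .$$

Testing (5.2) with $\zeta^2(w'-t)$ and using $p_0\le z$, we get

$$N^{-32}\int\zeta^2|\nabla w'|^2dy+\int\zeta^2n_0(w'-t)^2dy\le cN^{-32}.$$

It follows that

$$\int_{I\times[-H,2H]}|\nabla w'|^2dy\le c,\qquad\int_{I\times[H,2H]}(w'-t)^2dy\le cN^{-15}.$$

Now integrate along vertical lines. For almost every $|y_2|\le H$,

$$\int_I(w'-t)^2dy_1\le c\,(N^{-15}/H+H)\le cN^{-7}.$$

Averaging over the height of the resistor gives the claim. ∎

### 5.5 Proof of Theorem 2.2

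By Lemmas 5.2 and 5.3, $\mathcal T$ maps $\mathcal S_\iota$ into itself for $\iota=\pm1$ and every $b\in[b_0,1]$. Schauder's theorem gives a fixed point in each of these disjoint sets. Their potentials differ, so we obtain two steady states. The profile $C$ does not depend on $b$.

For the last assertion keep $C$ fixed. By Theorem 2.1 there is $b_1\in(0,b_0)$ at which the steady state is unique. Even reflection across the insulating sides removes the corners and preserves the smoothness of $n_0$. Apply elliptic regularity to $w$, then to $e^{\phi_1}$ and $e^{-\phi_2}$, and repeat. This bounds all steady states with $b\in[b_1,b_0]$ in $C^{2,3/4}(\bar\Omega)$. They therefore form a compact set in $C^{2,1/2}(\bar\Omega)$.

In this space the system is $C^1$, and its linearization is Fredholm of index zero. If the kernel were trivial at all these states, the implicit function theorem and compactness would make the number of steady states finite and constant on $[b_1,b_0]$. But this number is one at $b_1$ and at least two at $b_0$. ∎

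## References

[Ala95] F. Alabau. New uniqueness theorems for the one-dimensional drift-diffusion semiconductor device equations. *SIAM J. Math. Anal.*, 26:715–737, 1995.

[Bob97] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 25:206–214, 1997.

[BP03] M. Burger and R. Pinnau. Fast optimal design of semiconductor devices. *SIAM J. Appl. Math.*, 64:108–126, 2003.

[Gaj86] H. Gajewski. On uniqueness and stability of steady-state carrier distributions in semiconductors. In *Equadiff 6*, pages 209–214. Brno, 1986.

[Gum64] H. K. Gummel. A self-consistent iterative scheme for one-dimensional steady state transistor calculations. *IEEE Trans. Electron Devices*, 11:455–465, 1964.

[HP05] M. Hinze and R. Pinnau. A second order approach to optimal semiconductor design. Preprint SFB609-04-2005, TU Dresden, 2005.

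[Ker86] T. Kerkhoven. A proof of convergence of Gummel's algorithm for realistic device geometries. *SIAM J. Numer. Anal.*, 23:1121–1137, 1986.

[Mar86] P. A. Markowich. *The Stationary Semiconductor Device Equations*. Springer, Wien, 1986.

[Moc72] M. S. Mock. On equations describing steady-state carrier distributions in a semiconductor device. *Comm. Pure Appl. Math.*, 25:781–792, 1972.

[Moc82] M. S. Mock. An example of nonuniqueness of stationary solutions in semiconductor device models. *COMPEL*, 1:165–174, 1982.

[MS56] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 262:191–208 and 281–297, 1956.

[MZ77] J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 27:252–276, 1977.

[NW91] J. Naumann and M. Wolff. A uniqueness theorem for weak solutions of the stationary semiconductor equations. *Appl. Math. Optim.*, 24:223–232, 1991.

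[PJ97] J.-H. Park and J. W. Jerome. Qualitative properties of steady-state Poisson–Nernst–Planck systems: mathematical study. *SIAM J. Appl. Math.*, 57:609–630, 1997.

[SM72] R. M. Swanson and J. D. Meindl. Ion-implanted complementary MOS transistors in low-voltage circuits. *IEEE J. Solid-State Circuits*, 7:146–153, 1972.

[SRS18] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *Proceedings of SODA*, 2018. arXiv:1708.01632.

[Sta65] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15:189–258, 1965.

[Ste89] H. Steinrück. A bifurcation analysis of the one-dimensional steady-state semiconductor device equations. *SIAM J. Appl. Math.*, 49:1102–1121, 1989.
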